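\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{conditions}{Basic conditions}
\newtheorem*{condition}{A stability condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{Fast randomized iteration: a sharp square root law\\ for symmetric non-negative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast randomized iteration runs the power method on random vectors with $m$ non-zero entries. Lim and Weare bounded its error for non-negative matrices in terms of a one step contraction coefficient and the ratio of the extreme entries of the left eigenvector. They asked for more general conditions under which $m$ can be sublinear in the dimension $n$. We prove an error bound under a much weaker stability condition. It applies to every irreducible, symmetric, non-negative matrix with relative spectral gap $\gamma>0$, and for these it gives an error of order $\sqrt{n/\gamma}/m$ over exponentially long runs. Thus, given a starting vector with constant overlap, about $\sqrt{n/\gamma}$ entries suffice, whatever the shape of the eigenvector. A lower bound for the same algorithm shows that the dependence on $n$, $m$, and $\gamma$ is sharp. We also prove a dimension independent bound in which $m$ is linear in the $1$-norm of the eigenvector, where the recent guarantees for truncated power iteration are quadratic.
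\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized versions of the power method have long been used in physics and chemistry for matrices whose eigenvectors are too large to store (see e.g.\ \cite{BTA,Het}). Lim and Weare \cite{LW} developed from them a general technique called fast randomized iteration (FRI). Before each multiplication by an $n\times n$ matrix $K$, the current vector is replaced by an unbiased random approximation with at most $m$ non-zero entries. The cost of the method is proportional to $m$, so the central question is how large $m$ must be.

The main error estimate of \cite{LW} (Theorem~2 there, with Corollary~1 for power iteration) is stated in the norm
\begin{equation}\label{opnorm}
\opnorm{X}=\sup_{\norm{f}_\infty\le1}\sqrt{\E\,|f^\top X|^2}.
\end{equation}
For non-negative $K$ it bounds the long time error by $C(\kappa)/((1-\alpha)\sqrt m)$. Here $\kappa$ is the ratio of the largest to the smallest entry of the dominant left eigenvector $h$, and $\alpha$ is the one step $1$-norm contraction coefficient of a stochastic matrix similar to $K$. Both parameters limit its reach. The proof gives $C(\kappa)$ of order $\kappa^3$, and $\kappa$ can be arbitrarily large even when $n$ and the spectral gap are fixed. Moreover $\alpha=1$ whenever two columns of $K$ have disjoint supports.\footnote{The inequality $\alpha<1$ in \cite[Corollary~1]{LW} should therefore be read as a hypothesis. It fails for every symmetric matrix with fewer than $\sqrt n$ non-zero entries per column.} Lim and Weare posed the problem of finding more general conditions under which FRI scales sublinearly in $n$.

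Several later results bear on that problem. Lu and Wang \cite{LuW} control $t$ steps of FRI for symmetric positive definite $K$ when $m$ exceeds a multiple of $t(\norm{K}_1/\norm{K}_2)^{2t}\norm{v_0}_1^2/\norm{v_0}_2^2$, where $v_0$ is the starting vector. Weare and Webber \cite{WW} treat linear systems under $1$-norm contractivity assumptions and obtain fast rates for compressible solutions. For deterministic truncation and Hermitian $K$, Haj{\l}asz, Musco, Weare, and Webber \cite{HMWW} show that $m$ need only be a multiple, depending on the gap and the initial overlap, of the number of entries required to approximate the unit eigenvector $\psi$ in the $2$-norm. Chandra, Wang, and Zhang \cite{CWZ} give a cost proportional to $\norm{\psi}_1^2$. These three eigenvector results allow entries of any sign and measure error in a stronger sense than \eqref{opnorm}, but each requires $m$ of order $n$ when $\psi$ is spread out. For particle methods, time uniform bounds of order $m^{-1/2}$ are known under mixing conditions \cite{DM} and, recently, under Lyapunov conditions together with a lower bound on $h$ \cite{DGJ}. Their constants depend on the model through those conditions.

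The goal of this article is to show that, for symmetric non-negative matrices, the two assumptions used for the ordinary power method already give sublinear scaling. If $K$ has relative spectral gap $\gamma$ and the starting vector has constant overlap with $\psi$, then the iterates $V_t$ and the $1$-normalized eigenvector $\pi$ satisfy
\begin{equation}\label{law}
\opnorm{V_t-\pi}\lesssim\frac1m\sqrt{\frac n\gamma},
\end{equation}
up to a geometrically decaying transient and a remainder that is exponentially small in $\gamma m^2/n$ (Corollary~\ref{cor:sym}). No compressibility of $\psi$ and no contraction in the $1$-norm is assumed. The ratio $\kappa$ matters only for exponentially long runs, and then only through its logarithm. The class includes $K=I-\varepsilon H$, with $\varepsilon$ small, for every irreducible real symmetric Hamiltonian $H$ with non-positive off-diagonal entries. We know of no earlier bound giving $m=o(n)$ for this class. We also show that \eqref{law} is the exact order of the worst case error (Theorem~\ref{thm:lower}).

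Estimate \eqref{law} is a special case of our main result, Theorem~\ref{thm:main}, which does not need symmetry. Under the hypotheses of \cite[Corollary~1]{LW} the same theorem gives a leading coefficient of order $\kappa$ in place of $\kappa^3$.

The proofs borrow several ideas. The martingale decomposition of the unnormalized iteration is standard \cite{DM}, and second moment recursions for it appear in \cite{Bra,Sch}. That the power method tolerates noise which is large in norm but small in every fixed direction was exploited, for a quantum algorithm, in \cite{CGW}. That a mismatch between the $1$-norm and the $2$-norm of $\psi$ can defeat diffusion Monte Carlo was observed in \cite{JJL}, and our lower bound quantifies that effect.

Section~\ref{sec:gen} describes the iteration and Section~\ref{sec:conv} states the error bounds. Section~\ref{sec:rr} verifies the required property of the compression rule, and Section~\ref{sec:ex} gives the lower bound. All proofs are listed at the end.

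\section{A general framework}\label{sec:gen}

Throughout, vectors are real, $n\ge2$, and $1\le m\le n$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $\norm{Y}_{L^p}=(\E|Y|^p)^{1/p}$. FRI replaces an iteration $v_{t+1}=\mathcal M(v_t)$ by
\begin{equation}\label{Rit}
V_{t+1}=\mathcal M(\Phi_t(V_t)),\qquad V_0=v_0,
\end{equation}
where the compressions $\Phi_t$ are independent copies of a random map $\Phi$ whose output has at most $m$ non-zero entries.

Our main concern is power iteration for an irreducible, entry-wise non-negative matrix $K$,
\begin{equation}\label{power}
V_{t+1}=\frac{K\Phi_t(V_t)}{\norm{K\Phi_t(V_t)}_1},\qquad \Lambda_t=\norm{KV_t}_1,
\end{equation}
started from a fixed $V_0\ge0$ with $\norm{V_0}_1=1$. If $K$ has at most $q$ non-zero entries per column, each step after the first compression costs $\mathcal O(qm)$ operations, up to a logarithm for sorting.

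Let $\lambda$ be the Perron eigenvalue of $K$, and let $\pi$ and $h$ be the positive vectors with
\[
K\pi=\lambda\pi,\qquad h^\top K=\lambda h^\top,\qquad \one^\top\pi=h^\top\pi=1.
\]
Set $\kappa=\max_jh_j/\min_jh_j$, so that $1/\kappa\le h_j\le\kappa$. The projection $P=I-\pi h^\top$ commutes with $K$. We measure the errors in the eigenvector and the eigenvalue together by
\[
\Err_t=\max\Bigl\{\opnorm{V_t-\pi},\ \bigl\lVert\min\{1,|\Lambda_t/\lambda-1|\}\bigr\rVert_{L^2}\Bigr\}\le2.
\]

\section{Convergence}\label{sec:conv}

In \cite{LW} the compression error seen by a test vector $g$ is bounded using $\norm{g}_\infty$. We use instead the root mean square of the $m$ largest entries of $g$,
\begin{equation}\label{topm}
|g|_m=\max_{|A|=m}\Bigl(\frac1m\sum_{j\in A}g_j^2\Bigr)^{1/2}\le\min\Bigl\{\norm{g}_\infty,\frac{\norm{g}_2}{\sqrt m}\Bigr\}.
\end{equation}

\begin{conditions}
The map $\Phi$ preserves non-negativity and the $1$-norm, and $\Phi(av)=a\Phi(v)$ for $a>0$. For each $v$ the vector $\Phi(v)$ takes finitely many values, and
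\begin{equation}\label{subg}
\E\exp\bigl(g^\top(\Phi(v)-v)\bigr)\le\exp\Bigl(\frac{36}{m}\,|g|_m^2\norm{v}_1^2\Bigr)\quad\text{for all }g,v\in\R^n.
\end{equation}
\end{conditions}

We assume these conditions throughout this section. Section~\ref{sec:rr} shows that the standard pivotal rule satisfies them. Replacing $g$ by $sg$ in \eqref{subg} and letting $s\to0$ gives
\begin{equation}\label{var}
\E\,\Phi(v)=v,\qquad \E\,|g^\top(\Phi(v)-v)|^2\le\frac{72}{m}\,|g|_m^2\norm{v}_1^2.
\end{equation}

\subsection{General iterations}
A first consequence is that the stability conditions of \cite[Theorem~2]{LW} can be weakened. For a matrix $G$ with rows $g_i$ let $\norm{G}_{m,*}=\sum_i|g_i|_m$. This is at most the norm $\sum_i\norm{g_i}_\infty$ used there, and it can be smaller by a factor $\sqrt m$.

\begin{proposition}\label{prop:gen}
Let $\mathcal X\subset\R^n$ contain $v_0$ and be invariant under $\mathcal M$ and $\Phi$. Suppose that for every $k\ge1$ and $\norm{f}_\infty\le1$ there are matrices $G,G'$ with $\norm{G}_{m,*},\norm{G'}_{m,*}\le1$ and a function $a:\mathcal X\to\R^n$ such that, for all $u,v\in\mathcal X$,
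\begin{align*}
|f^\top\mathcal M^k(v)-f^\top\mathcal M^k(u)|&\le L_1\alpha^k\norm{G(v-u)}_1,\\
|f^\top\mathcal M^k(v)-f^\top\mathcal M^k(u)-a(u)^\top(v-u)|&\le L_2\alpha^k\norm{G'(v-u)}_1^2.
\end{align*}
Then, with $M_t^4=\max_{s<t}\E\norm{V_s}_1^4$, the iterates of \eqref{Rit} satisfy
\[
\opnorm{V_t-v_t}\le\frac{9L_1M_t}{\sqrt m}\Bigl(\sum_{k=1}^t\alpha^{2k}\Bigr)^{1/2}+\frac{72L_2M_t^2}{m}\sum_{k=1}^t\alpha^k.
\]
\end{proposition}

The argument is that of \cite{LW}, with a fourth moment used to control the second term. It does not lead to \eqref{law}. Its constants must be valid on all of $\mathcal X$, and for power iteration they blow up where $h^\top v$ is small. The next result assumes stability only for the matrix itself.

\subsection{Non-negative matrices}

\begin{condition}
There are numbers $L>0$ and $\alpha\in(0,1)$, which may depend on $m$, such that
\begin{equation}\label{stab}
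|h|_m\le L,\qquad \bigl|\lambda^{-k}(K^kP)^\top f\bigr|_m\le L\alpha^k\quad\text{for all }k\ge1,\ \norm{f}_\infty\le1.
\end{equation}
\end{condition}

Write $\gamma=1-\alpha$. The quality of a non-zero starting vector $v\ge0$ is measured by
\[
B(v)=\sup_{k\ge0}\frac{\norm{K^kPv}_1}{(\alpha\lambda)^k\,h^\top v},\qquad\text{and we set}\qquad B_*=2+\max_jB(\mathbf e_j).
\]
These numbers are finite under \eqref{stab}. We have $B(\pi)=0$ and, by the triangle inequality, $B(v)\le B_*$.

\begin{theorem}\label{thm:main}
Let $K$ be irreducible and non-negative and assume \eqref{stab}. Set
\[
\sigma=\frac{L}{\sqrt{m\gamma}},\qquad \rho=\frac{\max\{L,\ B(V_0)\,|h|_m\}}{\sqrt{m\gamma}}.
\]
Then for every $t\ge0$ the iteration \eqref{power} satisfies
\begin{equation}\label{main}
\Err_t\le C\Bigl(\sigma+B(V_0)\,e^{-c\gamma t}+\min\{1+\gamma t,\ B_*^C\}^{1/2}\,e^{-c/\rho^2}\Bigr).
\end{equation}
\end{theorem}

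The first term in \eqref{main} is the typical fluctuation and the second is the transient. The third accounts for the rare event that the iterate loses most of its overlap with $h$. The worst starting vector enters only through $B_*$, which bounds the time needed to recover from such a loss.

Using the first bound in \eqref{topm} returns us to the setting of Lim and Weare.

\begin{corollary}\label{cor:LW}
Let $K$ be irreducible and non-negative, and let $S_{ij}=h_iK_{ij}/(\lambda h_j)$. Suppose that, for some $\alpha\in(0,1)$, $\norm{Sv}_1\le\alpha\norm{v}_1$ whenever $\one^\top v=0$. Then for every $t\ge0$,
\[
\Err_t\le C\Bigl(\frac{\kappa}{\sqrt{m\gamma}}+\kappa^2\norm{V_0-\pi}_1\,e^{-c\gamma t}+\kappa^Ce^{-cm\gamma/\kappa^4}\Bigr).
\]
\end{corollary}

\subsection{From $\mathcal O(n)$ to $\mathcal O(\sqrt n)$}
Now let $K$ be symmetric. Write $\psi=\pi/\norm{\pi}_2$ and let $\theta$ be the angle between $V_0$ and $\psi$. The second bound in \eqref{topm} shows that a spectral gap alone implies \eqref{stab}, with $L=\sqrt{n/m}$.

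\begin{corollary}\label{cor:sym}
Let $K$ be irreducible, symmetric, and non-negative. Suppose that all of its eigenvalues other than $\lambda$ have modulus at most $(1-\gamma)\lambda$, where $\gamma\in(0,1)$. Then for every $t\ge0$,
\begin{equation}\label{sym}
\Err_t\le C\Bigl(\frac1m\sqrt{\frac n\gamma}+\sqrt n\,\tan\theta\;e^{-c\gamma t}+\min\{1+\gamma t,\ (n\kappa)^C\}^{1/2}\,e^{-c\gamma m^2\cos^2\theta/n}\Bigr).
\end{equation}
If $m^2\cos^2\theta\ge C\gamma^{-1}n\log(n\kappa)$, the last term can be omitted for all $t$.
\end{corollary}

Suppose, for example, that $\cos\theta\ge1/2$ and $\varepsilon\le1/2$. By \eqref{sym} we obtain $\Err_t\le\varepsilon$ with
\[
m=\mathcal O\Bigl(\sqrt{n/\gamma}\,\bigl(\varepsilon^{-1}+\sqrt{\log\log 2n}\bigr)\Bigr),\qquad t=\mathcal O\bigl(\gamma^{-1}\log(n/\varepsilon)\bigr),
\]
whatever the value of $\kappa$. Up to logarithms the total cost is $q\sqrt n\,\gamma^{-3/2}\varepsilon^{-1}$, compared with $qn\gamma^{-1}$ for the deterministic power method. For a system of $N$ spins, $2^N$ becomes $2^{N/2}$.

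\begin{remark}
This count omits the first compression, which in general must read the non-zero entries of $V_0$. A structured $V_0$ need not be formed. If $V_0$ is uniform and $m$ divides $n$, for instance, the rule in Section~\ref{sec:rr} picks one index at random from each of $m$ consecutive blocks.
\end{remark}

\subsection{Compressible eigenvectors}
When test vectors are normalized in the $2$-norm, $\sqrt n$ can be replaced by the $1$-norm of the deterministic iterates. The price is a shorter time horizon and a worse dependence on $\gamma$.

\begin{theorem}\label{thm:l1}
Let $K$ be as in Corollary~\ref{cor:sym} and let $z=\sup_{s\ge0}\norm{K^sV_0}_1/(\lambda^s\,\psi^\top V_0)$. Let $\norm{f}_2\le1$, $\delta\in(0,1)$, and $m\ge36tz/\delta$. Then, with probability at least $1-\delta$,
\[
\Bigl|\frac{f^\top V_t}{\psi^\top V_t}-f^\top\psi\Bigr|\le2(1-\gamma)^t\tan\theta+\frac{36z}{\delta\gamma m}.
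\]
If $V_0=\mathbf e_j$, then $z\le\norm{\psi}_1/\psi_j^2$.
\end{theorem}

The unknown factor $\psi^\top V_t$ cancels in ratios. Take $V_0=\mathbf e_j$ and apply the theorem to $f=\mathbf e_j$ and to $f=(K/\lambda-I)\mathbf e_j/2$. For fixed $\gamma$, $\psi_j$, and $\delta$, it follows that $(KV_t)_j/(V_t)_j$ approximates $\lambda$ to relative accuracy $\varepsilon$ with $m=\mathcal O(\norm{\psi}_1/\varepsilon)$ and $t=\mathcal O(\log(1/\varepsilon))$. For non-negative matrices and this choice of start, the factor $\norm{\psi}_1^2$ in \cite{CWZ} is thus reduced to its square root.

\section{Compression rules}\label{sec:rr}

We use pivotal compression \cite{GWBW,WW}. It is the instance of \cite[Algorithm~1]{LW} in which the small entries are selected by pivotal sampling \cite{DT,Sri}. The threshold below also appears in \cite{FC}.

If $v$ has at most $m$ non-zero entries, set $\Phi(v)=v$. Otherwise let $w>0$ be the unique number for which the probabilities
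\[
\omega_j=\min\{1,|v_j|/w\}
\]
sum to $m$, and round the vector $\omega$ as follows. Take the two lowest indices at which the current values are strictly between $0$ and $1$. Keeping the sum of this pair fixed, move it at random to one of the two ends of the resulting segment in $[0,1]^2$, with probabilities that preserve its mean. Repeat until a vector $\chi\in\{0,1\}^n$ is reached. Then $\E\chi=\omega$ and $\sum_j\chi_j=m$. Finally set $\Phi(v)_j=v_j\chi_j/\omega_j$, with $\Phi(v)_j=0$ if $v_j=0$.

\begin{lemma}\label{lem:piv}
Pivotal compression satisfies the basic conditions.
\end{lemma}

The reason is that large entries are kept exactly, so no entry is changed by more than $\norm{v}_1/m$. The error in any one direction of unit length is therefore of order $\norm{v}_1/m$, although the $2$-norm of the error may be of order $\norm{v}_1/\sqrt m$. Multinomial sampling does not have this property. We make no claim about the systematic rule used for the experiments in \cite{LW}.

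\section{A worst case test problem}\label{sec:ex}

Let $n$ be even, $2\le m\le n/8$, and $\gamma=1-\alpha\in(0,1/2]$. Put
\[
\ell=\lceil4m^2/n\rceil,\qquad \nu=n/2-\ell,\qquad \beta=(m-\ell)/\nu.
\]
Then $1\le\ell<m$, $\nu\ge3n/8$, and $0<\beta<1$. Let $\varphi_1$ equal $1$ at the indices $1,3,\dots,2\ell-1$ and $\beta$ at the indices $2\ell+1,\dots,2\ell+\nu$. Let $\varphi_2$ equal $1$ at $2,4,\dots,2\ell$ and $\beta$ at the last $\nu$ indices. All other entries are zero. Both vectors have $1$-norm $m$ and squared $2$-norm $d=\ell+\beta(m-\ell)$. With $\varphi_\pm=\varphi_1\pm\varphi_2$, define
\begin{equation}\label{Kex}
K=\frac1{2d}\bigl(\varphi_+\varphi_+^\top+\alpha\,\varphi_-\varphi_-^\top\bigr).
\end{equation}
This matrix is symmetric and has positive entries. Its non-zero eigenvalues are $1$ and $\alpha$, and $\pi=\varphi_+/(2m)$.

\begin{theorem}\label{thm:lower}
For the matrix \eqref{Kex}, iteration \eqref{power} with pivotal compression and $V_0=\pi$ satisfies
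\[
\opnorm{V_t-\pi}\ge\frac1{14}\min\Bigl\{1,\frac1m\sqrt{\frac n\gamma}\Bigr\}\quad\text{for all }t\ge1/\gamma.
\]
\end{theorem}

To compare with \eqref{sym}, take $V_0=\pi$, write $\sigma=\sqrt{n/\gamma}/m$, and let $1\le\gamma t\le2e^{c/\sigma^2}$. The right-hand side of \eqref{sym} is then at most $C\sigma$. In the range of parameters above, the worst case error over the matrices of Corollary~\ref{cor:sym} therefore lies between two constant multiples of $\min\{1,\sigma\}$.

\section{Discussion}

For symmetric non-negative matrices and starting vectors with constant overlap, the number of entries that FRI needs in the worst case is $\sqrt{n/\gamma}$, up to a factor $\sqrt{\log\log n}$. This answers the question of sublinear scaling in \cite{LW} for that class. Non-negativity is essential to the proof. It makes the $1$-norm of an iterate, which sets the size of the next compression error, a linear function of the iterate. That norm can then be controlled by the same weak estimates as any other observable.

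Our bounds for power iteration do not cover matrices with entries of both signs. The lower bound concerns FRI with pivotal compression and uses a dense matrix, so it leaves open whether another algorithm can do better than $\sqrt n$. We have also not determined whether the factor $\log\kappa$ in the time uniform part of Corollary~\ref{cor:sym} is necessary.

\begin{thebibliography}{99}\small
\bibitem{BTA} G.~H. Booth, A.~J.~W. Thom, and A.~Alavi. Fermion Monte Carlo without fixed nodes: a game of life, death, and annihilation in Slater determinant space. \emph{J. Chem. Phys.}, 131:054106, 2009.
\bibitem{Bra} S.~Bravyi. Monte Carlo simulation of stoquastic Hamiltonians. \emph{Quantum Inf. Comput.}, 15:1122--1140, 2015.
\bibitem{CWZ} S.~L. Chandra, D.~Wang, and C.~Zhang. Ground state energy estimation and preparation by the truncated power method. arXiv:2610.05627, 2026.
\bibitem{CGW} Y.~Chen, A.~Gily\'en, and R.~de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. In \emph{Proc. SODA}, 2025.
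\bibitem{DM} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DGJ} P.~Del Moral, M.~Gerber, and A.~Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle models. arXiv:2612.36283, 2026.
\bibitem{DT} J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101, 1998.
\bibitem{FC} P.~Fearnhead and P.~Clifford. On-line inference for hidden Markov models via particle filters. \emph{J. R. Stat. Soc. B}, 65:887--899, 2003.
\bibitem{GWBW} S.~M. Greene, R.~J. Webber, T.~C. Berkelbach, and J.~Weare. Approximating matrix eigenvalues by subspace iteration with repeated random sparsification. arXiv:2103.12109, 2021.
\bibitem{HMWW} N.~Haj{\l}asz, C.~Musco, J.~Weare, and R.~J. Webber. Dimension-independent eigenvalue approximation for sparse matrices. arXiv:2610.14620, 2026.
\bibitem{Het} J.~H. Hetherington. Observations on the statistical iteration of matrices. \emph{Phys. Rev. A}, 30:2713, 1984.
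\bibitem{JJL} M.~Jarret, S.~P. Jordan, and B.~Lackey. Adiabatic optimization versus diffusion Monte Carlo methods. \emph{Phys. Rev. A}, 94:042318, 2016.
\bibitem{LW} L.-H. Lim and J.~Weare. Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. \emph{SIAM Rev.}, 59:547--587, 2017. Statements are cited from arXiv:1508.06104.
\bibitem{LuW} J.~Lu and Z.~Wang. The full configuration interaction quantum Monte Carlo method in the lens of inexact power iteration. arXiv:1711.09153, 2017.
\bibitem{MS} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109:517--522, 1990.
\bibitem{Sch} N.~Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators. Preprint, 2012.
\bibitem{Sri} A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{Proc. FOCS}, 2001.
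\bibitem{WW} J.~Weare and R.~J. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270, 2023.
\end{thebibliography}

\appendix
\section*{List of proofs}

We write $\mathcal F_s$ for the $\sigma$-algebra generated by $\Phi_0,\dots,\Phi_{s-1}$.

\begin{proof}[Proof of Proposition \textup{\ref{prop:gen}}]
Let $\xi_s=\Phi_s(V_s)-V_s$. By \eqref{var} and Minkowski's inequality, $\E[\norm{G\xi_s}_1^2\mid\mathcal F_s]\le72\norm{V_s}_1^2/m$ whenever $\norm{G}_{m,*}\le1$. We have the telescoping sum
\[
f^\top(V_t-v_t)=\sum_{s<t}\Delta_s,\qquad \Delta_s=f^\top\mathcal M^{t-s}(V_s+\xi_s)-f^\top\mathcal M^{t-s}(V_s).
\]
The variables $\Delta_s-\E[\Delta_s\mid\mathcal F_s]$ are orthogonal. By the first hypothesis their second moments are at most $72L_1^2\alpha^{2(t-s)}M_t^2/m$. Since $\E[\xi_s\mid\mathcal F_s]=0$, the second hypothesis gives $|\E[\Delta_s\mid\mathcal F_s]|\le72L_2\alpha^{t-s}\norm{V_s}_1^2/m$. Adding the $L^2$ norms of the two sums proves the claim.
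\end{proof}

The proof of Theorem~\ref{thm:main} uses four lemmas. The first is a martingale inequality of a standard type.

\begin{lemma}\label{lem:mart}
Let $X_s$ be $\mathcal F_s$-measurable, let $\xi_s=\Phi_s(X_s)-X_s$, and let $g_s$ be deterministic vectors. For every even integer $p\ge2$,
\[
\Bigl\lVert\sum_{s<t}g_s^\top\xi_s\Bigr\rVert_{L^p}^2\le\frac{576p}{m}\sum_{s<t}|g_s|_m^2\,\bigl\lVert\norm{X_s}_1\bigr\rVert_{L^p}^2.
\]
\end{lemma}

\begin{proof}
Suppose that $\E e^{s\zeta}\le e^{s^2a^2}$ for all real $s$, so that $\E\zeta=0$, and let $\zeta'$ be an independent copy of $\zeta$. Then $\PP(|\zeta-\zeta'|>y)\le2e^{-y^2/(8a^2)}$, and hence $\E(\zeta-\zeta')^{2j}\le j!\,(16a^2)^j$. Also
\[
\binom{p}{2j}=\binom{p/2}{j}\frac{(p-1)(p-3)\cdots(p-2j+1)}{1\cdot3\cdots(2j-1)}\le\binom{p/2}{j}\frac{p^j}{j!}.
\]
For real $y$, Jensen's inequality and the symmetry of $\zeta-\zeta'$ give
\[
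\E(y+\zeta)^p\le\E(y+\zeta-\zeta')^p=\sum_j\binom p{2j}y^{p-2j}\,\E(\zeta-\zeta')^{2j}\le(y^2+16pa^2)^{p/2}.
\]
Apply this conditionally on $\mathcal F_t$, with $\zeta=g_t^\top\xi_t$, with $y=Y_t:=\sum_{s<t}g_s^\top\xi_s$, and with $a^2=36|g_t|_m^2\norm{X_t}_1^2/m$. The triangle inequality in $L^{p/2}$ yields $\norm{Y_{t+1}}_{L^p}^2\le\norm{Y_t}_{L^p}^2+16p\norm{a}_{L^p}^2$. Now sum over $t$.
\end{proof}

\paragraph{The unnormalized iteration.}
Rescaling $K$ changes neither $V_t$ nor $\Lambda_t/\lambda$, so from now on $\lambda=1$. For $x\ge0$ with $h^\top x=1$ define
\[
X_0=x,\qquad X_{t+1}=K\Phi_t(X_t),\qquad \xi_t=\Phi_t(X_t)-X_t.
\]
Put $Z_t=\one^\top X_t=\norm{X_t}_1$ and $H_t=h^\top X_t>0$. By homogeneity, $V_t=X_t/Z_t$ is the iteration \eqref{power} started from $x/\norm{x}_1$. Given $\mathcal F_s$, the process $(X_{s+t}/H_s)_{t\ge0}$ is the same iteration started from $X_s/H_s$. Linearity gives
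\begin{equation}\label{decomp}
H_t=1+\sum_{s<t}h^\top\xi_s,\qquad PX_t=K^tPx+N_t,\qquad Z_t=H_t+\one^\top PX_t,
\end{equation}
where $N_t=\sum_{s<t}K^{t-s}P\xi_s$.

The iterates need not be close to $\pi$ in the $1$-norm or the $2$-norm. We follow instead the seminorm
\[
W(y)=\Bigl(\gamma\sum_{k\ge0}\alpha^{-k}\,(\one^\top K^kPy)^2\Bigr)^{1/2},
\]
which records how far the future total masses $\one^\top K^ky$ are from their limit $h^\top y$. Directly from the definitions,
\begin{equation}\label{Wprop}
W(Py)=W(y),\qquad W(Ky)\le\sqrt\alpha\,W(y),\qquad W(x)\le B(x).
\end{equation}
Consider the class of test vectors
\[
\mathcal T=\{\alpha^{-k}(K^k)^\top f:\ k\ge0,\ \norm{f}_\infty\le1\}.
\]
It contains $\one$ and is invariant under $\alpha^{-1}K^\top$. By \eqref{stab}, $|(K^kP)^\top f|_m\le L\alpha^k$ for all $f\in\mathcal T$ and $k\ge1$.

Let $\eta=|h|_m/\sqrt{m\gamma}\le\sigma$. For an even integer $p\ge2$ set
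\[
\epsilon=576p\sigma^2,\qquad Q_t=\gamma\sum_{s<t}\norm{Z_s}_{L^p}^2,\qquad u_t=\epsilon\gamma\sum_{s<t}\alpha^{2(t-s)}\norm{Z_s}_{L^p}^2\le\epsilon Q_t.
\]
Then, for $f\in\mathcal T$,
\begin{equation}\label{mom}
\norm{H_t-1}_{L^p}^2\le576p\eta^2Q_t,\qquad \norm{f^\top N_t}_{L^p}^2\le u_t,\qquad \norm{W(N_t)}_{L^p}^2\le u_t.
\end{equation}
The first two bounds follow from Lemma~\ref{lem:mart}. For the third, the second bound gives $\norm{\one^\top K^kN_t}_{L^p}^2\le\alpha^{2k}u_t$, and we use the triangle inequality in $L^{p/2}$ together with $\gamma\sum_k\alpha^k=1$.

Write $a_t=\one^\top K^tPx$. By \eqref{decomp} and \eqref{mom}, $\norm{Z_t}_{L^p}\le1+|a_t|+2\sqrt{\epsilon Q_t}$. Therefore $Q_{t+1}\le(1+12\epsilon\gamma)Q_t+3\gamma(1+a_t^2)$. Since $\gamma\sum_ta_t^2\le W(x)^2$, we obtain
\begin{equation}\label{gron}
Q_t\le3e^{12\epsilon\gamma t}\bigl(\gamma t+W(x)^2\bigr).
\end{equation}

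We divide time into blocks of length $\tau=\lceil6/\gamma\rceil$, so that $6\le\gamma\tau\le7$ and $\alpha^{\tau/2}\le1/20$. Let $c_0=10^{-7}$. The next lemma shows that a bound on $W(X_t)/H_t$ is very likely to be halved in one block.

\begin{lemma}\label{lem:block}
Let $b\ge\max\{1,W(x)\}$, and let $p\ge2$ be even with $p\max\{\sigma,b\eta\}^2\le c_0$. Then for $0\le t\le\tau$ and $f\in\mathcal T$,
\[
\norm{f^\top N_t}_{L^2}\le170\,\sigma b,\qquad \PP(H_t<\tfrac12)\le e^{-p},\qquad \PP\bigl(H_\tau<\tfrac12\ \text{or}\ W(X_\tau)>\tfrac b2H_\tau\bigr)\le e^{-p}.
\]
\end{lemma}

\begin{proof}
We have $\epsilon\le576c_0$, so \eqref{gron} gives $Q_t\le25b^2$ for $t\le\tau$. The same is true with $p$ replaced by $2$, and then \eqref{mom} gives the first claim. By \eqref{mom} again,
\[
\norm{H_t-1}_{L^p}\le120\sqrt p\,\eta b\le\tfrac1{20},\qquad \norm{W(N_\tau)}_{L^p}\le120\sqrt p\,\sigma b\le\tfrac b{20}.
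\]
Markov's inequality gives $\PP(H_t<1/2)\le10^{-p}$ and $\PP(W(N_\tau)>b/5)\le4^{-p}$, and $10^{-p}+4^{-p}\le e^{-p}$. If $H_\tau\ge1/2$ and $W(N_\tau)\le b/5$, then \eqref{decomp} and \eqref{Wprop} give $W(X_\tau)\le b/20+b/5\le bH_\tau/2$.
\end{proof}

\begin{lemma}\label{lem:run}
Let $p\ge2$ be even with $p\max\{\sigma,\eta W(x)\}^2\le c_0$, and put $b_j=\max\{1,2^{-j}W(x)\}$. Then for all integers $j,t\ge0$, the iteration started from $x$ satisfies
\begin{gather}
\PP\bigl(W(X_{j\tau})>b_jH_{j\tau}\bigr)\le je^{-p},\label{stay}\\
\Err_t\le C\bigl(\sigma+B(x)\,2^{-t/\tau}+(1+t/\tau)^{1/2}e^{-p/2}\bigr).\label{run}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Omega_j$ be the event that $H_{i\tau}\ge H_{(i-1)\tau}/2$ and $W(X_{i\tau})\le b_iH_{i\tau}$ for all $1\le i\le j$. On $\Omega_j$, Lemma~\ref{lem:block} applies with $b=b_j$ to the iteration restarted from $X_{j\tau}/H_{j\tau}$. Since $b_j/2\le b_{j+1}$, it gives $\PP(\Omega_j\setminus\Omega_{j+1})\le e^{-p}$. Hence $\PP(\Omega_j^c)\le je^{-p}$, which proves \eqref{stay}.

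Set $D_t=PX_t/H_t$ and $d_j=\sup_{f\in\mathcal T}\norm{1_{\Omega_j}f^\top D_{j\tau}}_{L^2}$, so that $d_0=B(x)$. Let $t=j\tau+s$ with $0\le s\le\tau$, and let $\Omega'=\Omega_j\cap\{H_t\ge H_{j\tau}/2\}$. By Lemma~\ref{lem:block}, $\PP(\Omega')\ge1-(j+1)e^{-p}$. If $N_s'$ denotes the noise term in \eqref{decomp} for the restarted iteration, then
\[
D_t=\frac{H_{j\tau}}{H_t}\bigl(K^sD_{j\tau}+N_s'\bigr).
\]
The invariance of $\mathcal T$ and Lemma~\ref{lem:block} now give
\begin{equation}\label{step}
\norm{1_{\Omega'}f^\top D_t}_{L^2}\le2\alpha^sd_j+340\,\sigma b_j\quad\text{for all }f\in\mathcal T.
\end{equation}
For $s=\tau$ we have $\Omega_{j+1}\subset\Omega'$, so $d_{j+1}\le d_j/4+340\sigma b_j$. By induction, $d_j\le4^{-j}B(x)+1360\sigma b_j$. Also $\sigma b_j\le\sigma+2^{-j}B(x)$, because $\sigma\le1$. With $j=\lfloor t/\tau\rfloor$, the right-hand side of \eqref{step} is therefore at most $C(\sigma+B(x)2^{-t/\tau})$.

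It remains to pass from $D_t$ to $V_t$ and $\Lambda_t$. From $X_t/H_t=\pi+D_t$ we get
\[
V_t-\pi=D_t-(\one^\top D_t)V_t,\qquad \Lambda_t=\frac{1+\one^\top KD_t}{1+\one^\top D_t}.
\]
The first identity gives $|f^\top(V_t-\pi)|\le|f^\top D_t|+|\one^\top D_t|$ for $\norm{f}_\infty\le1$. The second gives $\min\{1,|\Lambda_t-1|\}\le2|\one^\top KD_t|+2|\one^\top D_t|$, as one sees by treating the cases $|\one^\top D_t|\le1/2$ and $|\one^\top D_t|>1/2$ separately. On $\Omega'$ we apply \eqref{step} to the test vectors $f$, $\one$, and $\alpha^{-1}K^\top\one$. Off $\Omega'$ both errors are at most $2$. This proves \eqref{run}.
\end{proof}

Call a non-zero vector $y\ge0$ \emph{good} if $W(y)\le h^\top y$. The last lemma bounds from below the chance of reaching a good vector from an arbitrary one.

\begin{lemma}\label{lem:recover}
Suppose that $4\sigma^2\le c_0$. Let $J=\lceil\log_2B_*\rceil$ and $T=J\tau$. Then for every starting vector $x$, the probability that $X_T$ is good is at least $B_*^{-C}$.
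\end{lemma}

\begin{proof}
First take $p=2$ in the definitions of $\epsilon$ and $u_t$, so that $\epsilon\le10^{-4}$. Since $H_t$ is a martingale, $y_t=\E H_t^2$ is non-decreasing, and $y_0=1$. We have $|a_t|\le B_*\alpha^t$, so \eqref{decomp} and \eqref{mom} give $\norm{Z_t}_{L^2}^2\le3(y_t+B_*^2\alpha^{2t}+u_t)$. Using $\alpha(1+3\epsilon\gamma)\le1$, we find that
\[
u_{t+1}=\alpha^2\bigl(u_t+\epsilon\gamma\norm{Z_t}_{L^2}^2\bigr)\le\alpha u_t+3\epsilon\gamma\bigl(y_t+B_*^2\alpha^{2t+2}\bigr).
\]
Since $u_0=0$, it follows that $u_T\le3\epsilon(y_T+B_*^2\alpha^T)$. Now $B_*^2\alpha^T\le4^J400^{-J}\le1/100$. By \eqref{decomp}, \eqref{Wprop}, and \eqref{mom},
\[
\norm{W(X_T)}_{L^2}\le\alpha^{T/2}B_*+\sqrt{u_T}\le\tfrac1{10}+\sqrt{6\epsilon y_T}\le\sqrt{y_T/2}.
\]
Let $\Gamma$ be the event that $X_T$ is good. Off $\Gamma$ we have $H_T<W(X_T)$, so $\E[H_T^2\,1_{\Gamma^c}]\le y_T/2$. By the Cauchy--Schwarz inequality,
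\[
\tfrac12\le\tfrac12y_T\le\E[H_T^2\,1_\Gamma]\le\norm{H_T}_{L^4}^2\,\PP(\Gamma)^{1/2}.
\]
Now take $p=4$, for which again $\epsilon\le10^{-4}$. By \eqref{mom}, \eqref{gron}, and $\gamma T\le7J$,
\[
\norm{H_T}_{L^4}\le1+\bigl(3\epsilon\,e^{84\epsilon J}(7J+B_*^2)\bigr)^{1/2}\le B_*^C.
\]
Since $B_*\ge2$, the last two displays prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:main}}]
If $\rho^2>c_0/4$, the last term in \eqref{main} is bounded below by an absolute constant, and the claim follows from $\Err_t\le2$. Otherwise let $p$ be the largest even integer not exceeding $c_0/\rho^2$. Then $p\ge4$ and $p\ge c_0/(2\rho^2)$. Take $x=V_0/h^\top V_0$. Since $W(x)\le B(V_0)$, Lemma~\ref{lem:run} applies, and \eqref{run} gives \eqref{main} with $1+\gamma t$ in place of the minimum. It remains to prove that
\begin{equation}\label{unif}
\Err_t\le C\bigl(\sigma+B(V_0)\,2^{-t/\tau}+B_*^Ce^{-p/4}\bigr).
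\end{equation}

Let $J$ be as in Lemma~\ref{lem:recover}, and let $r=B_*^{-C}$ be the lower bound given there. Let $\delta_j$ be the probability that $X_{j\tau}$ is not good. Since $W(x)\le2^J$, \eqref{stay} gives $\delta_j\le2Je^{-p}$ for $J\le j<2J$. Lemma~\ref{lem:run} also applies, with the same $p$, to any good starting vector, because $\eta\le\sigma\le\rho$. So if $X_{j\tau}$ is good, then $X_{(j+J)\tau}$ fails to be good with conditional probability at most $Je^{-p}$. If $X_{j\tau}$ is not good, that conditional probability is at most $1-r$. Thus $\delta_{j+J}\le Je^{-p}+(1-r)\delta_j$, and by induction
\[
\delta_j\le2Je^{-p}/r\quad\text{for all }j\ge J.
\]

If $t\le(2J+p)\tau$, then \eqref{unif} follows from \eqref{run}. Otherwise let $j=\lfloor t/\tau\rfloor-J-p\ge J$ and condition on $\mathcal F_{j\tau}$. When $X_{j\tau}$ is good, apply \eqref{run} to the remaining $t-j\tau$ steps, using $B(X_{j\tau})\le2^J$ and $J+p\le(t-j\tau)/\tau<J+p+1$. When it is not good, bound the errors by $2$. We obtain
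\[
\Err_t\le C\bigl(\sigma+2^{-p}+(J+p+2)^{1/2}e^{-p/2}\bigr)+2\sqrt{\delta_j},
\]
which implies \eqref{unif}.
\end{proof}

\begin{proof}[Proof of Corollary \textup{\ref{cor:LW}}]
Let $R$ be the diagonal matrix with entries $h_j$, so that $K=R^{-1}SR$. For $v\ge0$ the vector $RPv=Rv-(h^\top v)R\pi$ has zero sum and $1$-norm at most $2h^\top v$. The matrix $S$ is column stochastic and so preserves zero sums. Hence
\[
\norm{K^kPv}_1\le\frac{2\alpha^k\,h^\top v}{\min_jh_j}\quad\text{for all }k\ge0.
\]
This gives $B(v)\le2\kappa$ and, taking $v=\mathbf e_j$, $\norm{K^kP}_1\le2\kappa\alpha^k$. Since $|h|_m\le\kappa$, condition \eqref{stab} holds with $L=2\kappa$. Moreover $B_*\le4\kappa$ and $\rho\le2\kappa^2/\sqrt{m\gamma}$. Finally, $PV_0=P(V_0-\pi)$ and $h^\top V_0\ge1/\kappa$ give $B(V_0)\le2\kappa^2\norm{V_0-\pi}_1$. Substitute these bounds in \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \textup{\ref{cor:sym}}]
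Here $h=\norm{\psi}_1\psi$, $P=I-\psi\psi^\top$, and $\norm{K^kP}_2\le\alpha^k$ with $\alpha=1-\gamma$. Also $1\le\norm{\psi}_1\le\sqrt n$. By \eqref{topm}, $|h|_m\le\norm{\psi}_1/\sqrt m$, and $|K^kPf|_m\le\alpha^k\sqrt{n/m}$ for $\norm{f}_\infty\le1$. So \eqref{stab} holds with $L=\sqrt{n/m}$, and $\sigma=\sqrt{n/\gamma}/m$. For non-zero $v\ge0$,
\[
B(v)\le\frac{\sqrt n\,\norm{Pv}_2}{\norm{\psi}_1\,\psi^\top v}.
\]
Thus $B(V_0)\le\sqrt n\tan\theta/\norm{\psi}_1$, and $\rho\le\sigma\max\{1,\tan\theta\}\le\sigma/\cos\theta$. Likewise $B(\mathbf e_j)\le\sqrt n/h_j\le\kappa\sqrt n$, so $B_*\le(n\kappa)^3$. Now \eqref{sym} follows from \eqref{main}. Under the final hypothesis of the corollary, with a large enough constant, the last term in \eqref{sym} is at most $1/n\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:l1}}]
Run the unnormalized iteration from $X_0=V_0/\psi^\top V_0$, and let $\alpha=1-\gamma$. By unbiasedness and non-negativity, $\E Z_s=\one^\top K^sX_0\le z$. By \eqref{var} and \eqref{topm}, $\E[|g^\top\xi_s|\mid\mathcal F_s]\le9\norm{g}_2Z_s/m$. Summing over $s$ as in \eqref{decomp},
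\[
\E|\psi^\top X_t-1|\le\frac{9tz}m,\qquad \E|f^\top N_t|\le\frac{9z}{\gamma m}.
\]
By Markov's inequality, with probability at least $1-\delta$ we have both $\psi^\top X_t\ge1/2$ and $|f^\top N_t|\le18z/(\delta\gamma m)$. The claimed bound follows from
\[
\frac{V_t}{\psi^\top V_t}-\psi=\frac{K^tPX_0+N_t}{\psi^\top X_t},\qquad \norm{K^tPX_0}_2\le\alpha^t\tan\theta.
\]
Finally, $\mathbf e_j\le\psi/\psi_j$ entry-wise and $K$ is non-negative, so $K^s\mathbf e_j\le\psi/\psi_j$ for all $s$. This gives the bound on $z$.
\end{proof}

\begin{proof}[Proof of Lemma \textup{\ref{lem:piv}}]
We may assume that $v$ has more than $m$ non-zero entries. From $m=\sum_j\omega_j\le\norm{v}_1/w$ we get $w\le\norm{v}_1/m$. Since $\chi_j=\omega_j$ whenever $\omega_j\in\{0,1\}$,
\[
\Phi(v)_j-v_j=w\,\operatorname{sgn}(v_j)\,(\chi_j-\omega_j)\quad\text{for all }j.
\]
Together with $\sum_j(\chi_j-\omega_j)=0$ this shows that the $1$-norm is preserved. All the other conditions except \eqref{subg} are immediate. Absorbing $w$ and the signs into $g$, it suffices to prove that $\E\exp(g^\top(\chi-\omega))\le\exp(36m|g|_m^2)$ for all $g$.

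We first recall the negative correlation argument of \cite{Sri}. For any index set $A$, the functions $\prod_{j\in A}y_j$ and $\prod_{j\in A}(1-y_j)$ on $[0,1]^n$ are concave along every segment used in the rounding. Hence
\[
\E\prod_{j\in A}\chi_j\le\prod_{j\in A}\omega_j,\qquad \E\prod_{j\in A}(1-\chi_j)\le\prod_{j\in A}(1-\omega_j).
\]
Let $a$ be a non-negative vector. Write $e^{sa_j\chi_j}$ as $1+(e^{sa_j}-1)\chi_j$ if $s\ge0$, and as $e^{sa_j}+(1-e^{sa_j})(1-\chi_j)$ if $s<0$. Expanding the product over $j$ gives
\begin{equation}\label{negdep}
\E e^{sa^\top(\chi-\omega)}\le\prod_j\E e^{sa_j(\chi_j-\omega_j)}\quad\text{for all }s\in\R.
\end{equation}

Next we separate the large entries of $g$ from the rest, as in \cite{MS}. Let $b=|g|_m$, and let $A$ index the $m$ entries of $g$ of largest magnitude. Then $\sum_{j\in A}g_j^2=mb^2$, and $|g_j|\le b$ for $j\notin A$. Let $a^{(1)}$ and $a^{(2)}$ be the positive and negative parts of the restriction of $g$ to $A$, and let $a^{(3)}_j=b+g_j1_{j\notin A}\in[0,2b]$. Put $Y_i=(a^{(i)})^\top(\chi-\omega)$. Since $\one^\top(\chi-\omega)=0$,
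\[
g^\top(\chi-\omega)=Y_1-Y_2+Y_3.
\]
By \eqref{negdep} and Hoeffding's lemma, $\E e^{sY_i}\le e^{mb^2s^2/8}$ for $i=1,2$. If $2b|s|\le1$, then \eqref{negdep} and the inequality $e^y-1-y\le y^2$ for $|y|\le1$ give
\[
\E e^{sY_3}\le\exp\Bigl(\sum_j\omega_j\bigl(e^{sa_j^{(3)}}-1-sa_j^{(3)}\bigr)\Bigr)\le e^{4mb^2s^2}.
\]
If $2b|s|>1$, the same bound follows from $|Y_3|\le2mb$. Finally, by convexity,
\[
\E e^{Y_1-Y_2+Y_3}\le\tfrac13\bigl(\E e^{3Y_1}+\E e^{-3Y_2}+\E e^{3Y_3}\bigr)\le e^{36mb^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:lower}}]
We show by induction that $V_t=(\varphi_++x_t\varphi_-)/(2m)$ for a scalar $x_t\in(-1,1)$, which evolves like a Wright--Fisher chain with mutation. This holds at $t=0$ with $x_0=0$.

Given $x_t$, put $a=(1+x_t)/2$. All entries of $V_t$ lie in $(0,1/m)$, so $w=1/m$ and $\omega=a\varphi_1+(1-a)\varphi_2$. Each of the first $\ell$ consecutive pairs of entries of $\omega$ sums to $1$. These pairs are therefore rounded independently of each other and of the remaining entries. Let $A$ be the number of selected indices at which $\varphi_1=1$, and let $A'$ be the number at which $\varphi_1=\beta$. Then $A$ is binomial with parameters $\ell$ and $a$, while $A'$ is independent of $A$ and has mean $a(m-\ell)$. The corresponding counts for $\varphi_2$ are $\ell-A$ and $m-\ell-A'$. Hence
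\[
\varphi_+^\top\Phi_t(V_t)=\frac dm,\qquad \varphi_-^\top\Phi_t(V_t)=\frac{2(A+\beta A')-d}m.
\]
It follows that $V_{t+1}$ has the stated form, with
\[
x_{t+1}=\alpha\Bigl(\frac{2(A+\beta A')}d-1\Bigr)\in[-\alpha,\alpha].
\]

Since $\beta(m-\ell)\le m^2/\nu\le\ell$, we have $d\le2\ell$. Therefore
\[
\E[x_{t+1}\mid x_t]=\alpha x_t,\qquad \operatorname{var}[x_{t+1}\mid x_t]\ge\frac{4\alpha^2\ell a(1-a)}{d^2}\ge\frac{\alpha^2(1-x_t^2)}{4\ell}.
\]
With $r=\alpha^2(1-1/(4\ell))$ this gives $\E x_{t+1}^2\ge r\,\E x_t^2+\alpha^2/(4\ell)$. We have $1-r\le2\gamma+1/(4\ell)$, and $r^t\le e^{-2}$ for $t\ge1/\gamma$. Using also $\alpha\ge1/2$ and $\ell\le1+4m^2/n$, we obtain
\[
\E x_t^2\ge\frac{\alpha^2}{4\ell}\,\frac{1-r^t}{1-r}\ge\frac{1-e^{-2}}{4(1+8\ell\gamma)}\ge\frac{1-e^{-2}}{4(9+32\gamma m^2/n)}\ge\frac1{196}\min\Bigl\{1,\frac n{\gamma m^2}\Bigr\}.
\]
The vector $f$ of signs of $\varphi_-$ satisfies $\norm{f}_\infty=1$ and $f^\top(V_t-\pi)=x_t$, which completes the proof.
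\end{proof}

\end{document}
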